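# HAPLOROOT - Estimating the Frequencies of Listed Haplotypes from Subquadratically Many Genotypes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many unphased genotypes are needed to estimate haplotype frequencies. We assume Hardy-Weinberg equilibrium, complete and error-free genotypes, and a given list of $k$ haplotypes that contains those of the population. For constant $l_1$ error, about $k$ phased samples suffice. Without phase, the classical estimator based on homozygotes needs about $k^2$.

We show that the quadratic cost can be avoided, regardless of the number of SNPs. For every list and every frequency vector, $O(k^{1.95})$ genotypes suffice, using an estimator that is not efficient. When no frequency exceeds $O(1/k)$, a *polynomial time* algorithm, HAPLOROOT, needs only $O(k^{7/4})$. A lower bound of $\Omega(k^{1.415})$ holds in both settings.

Both estimators rest on a rigidity theorem for square roots of multilinear polynomials. Approximate squares of the large restrictions of such a polynomial confine it near a subspace of dimension polynomially smaller than $k$.

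## 1 Introduction

A genotype records which alleles an individual carries at each single nucleotide polymorphism (SNP). It does not record how they are divided between the two chromosomes. Population studies need the frequencies of the *haplotypes*, the allele sequences along single chromosomes. Such a study can either pay for phasing or genotype more people, so it is natural to ask how many more.

The standard estimator maximizes the Hardy-Weinberg likelihood by the EM algorithm [5]. Halperin and Hazan [6] replaced this likelihood by a semidefinite relaxation, which can be optimized in time polynomial in the length $k$ of a list of candidate haplotypes. They proved that the relaxation is consistent for complete genotypes, but gave no sample size. Their proof uses the classical fact that an individual carries two copies of a haplotype $x$ with probability $p(x)^2$. Taking square roots of homozygote frequencies gives $l_1$ error $O(k/\sqrt n)$ from $n$ individuals, so $O(k^2)$ individuals suffice.

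We know of no smaller exponent in the literature for general lists. Efficiency comparisons between phased and unphased or pooled data [10, 14] fix the loci and let $n$ grow. Population recovery [9] treats long haplotypes, but phased ones, whose observed law is linear in the frequencies. Stability bounds for sparse convolutions [13] control the worst direction of error.

Controlling the worst direction is not enough here. On $m$ SNPs, let $k=2^m$, and compare the uniform distributions on haplotypes of even and of odd parity. Their supports are disjoint, yet their genotype laws differ only on homozygotes, which form a $2/k$ fraction of the sample. Some features of a population can therefore be learned only from homozygotes. Our main point is that there are few such features. We use the heterozygotes to reduce the number of unknowns to $k^{1-\Omega(1)}$, and then spend the homozygotes on what remains.

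For a given list and complete genotypes, this gives $O(k^{1.95})$ samples with no condition on the frequencies. If all frequencies are $O(1/k)$, it gives $O(k^{7/4})$ samples in polynomial time, through a new rounding of a relaxation like that of [6]. We do not determine the optimal exponent, and we do not treat missing data or unlisted haplotypes. Our constants are far too large for the bounds to serve as practical sample sizes.

## 2 Estimating Haplotype Frequencies

A *haplotype* is a vector in $\{0,1\}^m$. We code the *genotype* of two haplotypes $x,y$ as $x+y\in\{0,1,2\}^m$.

**Definition 1 (Frequency Estimation from a List).**
**Input:** *A list $\mathcal H\subseteq\{0,1\}^m$ of size $k\ge2$, a number $0<\varepsilon<1$, and $n$ genotypes $x_j+y_j$. All $x_j,y_j$ are drawn independently from an unknown distribution $p$ on $\mathcal H$.*
**Goal:** *With probability at least $0.9$, output a distribution $\hat p$ with $\|\hat p-p\|_1\le\varepsilon$.*

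Some listed haplotypes may have frequency zero.

**Theorem 1** *Suppose that $\max_xp(x)\le B/k$ for a known $B\ge1$. Then a randomized algorithm solves the problem with $n=O\big((B/\varepsilon)^{60}k^{7/4}\big)$, in time polynomial in $k,m,B$ and $1/\varepsilon$.*

**Theorem 2** *With no restriction on running time, the problem can be solved for every $\mathcal H$ and every $p$ with $n=O(k^{1.95}/\varepsilon^5)$.*

All implied constants are absolute, and $a\lesssim b$ means $a=O(b)$. We put $\ell=\log_2(2k)$. Unmarked norms are Euclidean for vectors and spectral for matrices. The published results that we use are stated in Appendix A.

We identify $f\in\mathbb R^{\mathcal H}$ with the polynomial $f(z)=\sum_xf(x)z^x$. Thus $f^2$ always denotes the square of a polynomial, $f^2(g)$ is its coefficient at $z^g$, and the genotype law is $p^2$. For $z$ uniform in $\{\pm1,\pm\mathrm i\}^m$, the monomials $z^g$ with $g\in\{0,1,2\}^m$ are orthonormal. Hence the norm of a coefficient vector is also the $L^2$ norm of its polynomial.

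For $S\subseteq\mathcal H$, let $f_S$ be the restriction of $f$ to $S$. Let $r_S(g)$ count the ordered pairs in $S$ with sum $g$. For $\phi\in\mathbb R^{S+S}$, define the $S\times S$ matrix $A^\phi_{xy}=\phi(x+y)$, so that
$$\langle\phi,f_S^2\rangle=f_S^TA^\phi f_S.$$
When $\phi$ is the indicator of $g$, this is the compatibility matrix $A^g$ of [6].

**Definition 2** *Fix a **splitting tree** with root $\mathcal H$ as follows. Each node $S$ with $|S|\ge2$ is split, according to the allele at a SNP $i(S)$ that varies on $S$, into children $S',S''$ with $|S'|\ge|S''|$. Given $1\le K<k$, a node is **large** if $|S|>K$. A **head** is a large node that is the root or is the child $S''$ of its parent.*

Each haplotype lies in at most $\ell$ heads. Following the children $S'$ from each head partitions the large nodes into paths.

A node consists of all listed haplotypes with prescribed alleles at certain SNPs. So a genotype lies in $S+S$ exactly when both of its haplotypes lie in $S$. The genotype law restricted to $S+S$ is therefore $p_S^2$.

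## 3 Rigidity of Approximate Square Roots

**Theorem 3 (Main)** *Let $0<\gamma\le1$. For each head $S$, let $N_S>0$ and $F_S\in\mathbb R^{S+S}$ be given. There is a subspace $W\subseteq\mathbb R^{\mathcal H}$ of dimension $O(k^{1/3}K^{2/3})$ with the following property. If $f\in\mathbb R^{\mathcal H}$ satisfies*
$$\|f_S\|^2\le N_S,\qquad\|f_S^2-F_S\|\le\gamma N_S\qquad\text{for every head }S,$$
*then*
$$\operatorname{dist}(f,W)^2\lesssim\ell\gamma^{1/5}\sum_SN_S.$$
*With probability $0.99$, such a $W$ can be computed in time polynomial in the input size and $1/\gamma$.*

The square of $a+\zeta b$, as a polynomial in $\zeta$, determines the ratio $a:b$. Knowing this ratio is a *linear* condition on $(a,b)$, much as in the cross-relation method for blind channel identification [15]. We first show that these conditions leave few degrees of freedom. We then show how to extract them from an inexact square.

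For an internal node $S$, let $w_S(f,z)\in\mathbb C^2$ be the pair $(f_{S'}(z),f_{S''}(z))$ evaluated with $z_{i(S)}$ replaced by $1$. Suppose that each large node is given a complex line $L_S(z)\subseteq\mathbb C^2$ through the origin, not depending on $z_{i(S)}$. Define the quadratic form
$$\Phi(f)=\sum_{S\text{ large}}\mathbb E_z\operatorname{dist}\big(w_S(f,z),L_S(z)\big)^2.$$

### 3.1 Bounding the Dimension

**Lemma 1** *For any choice of lines, a subspace $W$ on which $\Phi(f)\le\|f\|^2/\ell$ has dimension $O(k^{1/3}K^{2/3})$.*

The proof tracks the relative entropy of coherence [1] down the tree. Inequality (2) below plays the role, for matrices of any rank, of the entropic uncertainty principle on binary cubes of Crmarić, Kovač and Shiraki [3].

**Proof:** Let $d=\dim W\ge1$, and let $\rho$ be the orthogonal projection onto $W$ divided by $d$. Let $H_0\le\ln k$ be the entropy of the diagonal of $\rho$. For positive semidefinite matrices write
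$$h(T)=-\operatorname{tr}T\ln(T/\operatorname{tr}T),\qquad D(T\|T')=\operatorname{tr}T(\ln T-\ln T').$$
Let $\rho_S$ be the principal submatrix on $S$, and put $C_S=D(\rho_S\|\rho_{S'}\oplus\rho_{S''})$. Summed over all internal nodes, these telescope:
$$\sum_SC_S=H_0-\ln d.$$

Let $V_z$ be the matrix of the map $f_S\mapsto w_S(f,z)$, and let $T_S(z)=V_z\rho_SV_z^*$. We have $\mathbb E\,V_z^*V_z=I$, and $V_z(\rho_{S'}\oplus\rho_{S''})V_z^*$ is the diagonal part of $T_S(z)$. By Fact 2,
$$\mathbb E\,D(T_S\|\operatorname{diag}T_S)\le C_S.\tag{1}$$

Put $\omega_S(z)=\sum_{x,y\in S}\rho_{xy}z^x\bar z^y$. The diagonal of $T_S$ is $(\omega_{S'},\omega_{S''})$. Fix all coordinates except $\zeta=z_{i(S)}$, and let $t=\operatorname{tr}T_S$. Then $\omega_S=t(1+rc)$, where $r=2|(T_S)_{12}|/t\le1$ and $c=\operatorname{Re}(u\zeta)$ for some $|u|=1$. (Points with $t=0$ contribute nothing.) The odd moments of $c$ vanish, and $\mathbb E c^{2j}\le1/2$ for $j\ge1$. Therefore
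$$\mathbb E_\zeta\,\omega_S\ln\omega_S-t\ln t\le\frac t2\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}\le\frac12D(T_S\|\operatorname{diag}T_S).\tag{2}$$
For the last step, note that the series is the relative entropy of $(\frac{1+r}2,\frac{1-r}2)$ from $(\frac12,\frac12)$. These are the diagonals of $T_S/t$ and $\operatorname{diag}T_S/t$ in a suitable basis $(1,\pm e^{\mathrm i\vartheta})/\sqrt2$, so Fact 2 applies.

We also have
$$t\ln t=\omega_{S'}\ln\omega_{S'}+\omega_{S''}\ln\omega_{S''}+h(\operatorname{diag}T_S).$$
Substitute this in (2), take expectations and sum over the tree. At a leaf, $\omega_{\{x\}}=\rho_{xx}$. At the root, $\mathbb E\,\omega\ln\omega\ge0$ because $\mathbb E\,\omega=1$. Using (1), we obtain
$$H_0\le\sum_S\mathbb E\,h(\operatorname{diag}T_S)+\frac12\sum_SC_S.\tag{3}$$

By concavity, $\mathbb E\,h(\operatorname{diag}T_S)$ is at most $h$ of the diagonal matrix with entries $\operatorname{tr}\rho_{S'},\operatorname{tr}\rho_{S''}$. By the chain rule for entropy, the nodes that are not large therefore contribute at most $\ln K$ to the first sum in (3).

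For a large node we write
$$h(\operatorname{diag}T_S)=D(T_S\|\operatorname{diag}T_S)+h(T_S).$$
If $\lambda_S$ is the smaller eigenvalue of $T_S$, then $h(T_S)\le\lambda_S\ln(e\operatorname{tr}T_S/\lambda_S)$. Testing $T_S$ against a unit normal to $L_S$ gives
$$\sum_{S\text{ large}}\mathbb E\lambda_S\le\operatorname{tr}(\rho\Phi)\le1/\ell.$$
Since $\sum_S\mathbb E\operatorname{tr}T_S\le k$, the log-sum inequality gives
$$\sum_{S\text{ large}}\mathbb E\,h(T_S)\le\ell^{-1}\ln(ek\ell)=O(1).$$
Now (1) and (3) yield $H_0\le\frac32(H_0-\ln d)+\ln K+O(1)$. That is,
$$\ln d\le\tfrac13H_0+\tfrac23\ln K+O(1).\qquad\square$$

### 3.2 Finding the Lines

A path may contain almost $k$ nodes, so we cannot afford a fixed error at each node. A martingale argument removes the dependence on the length.

**Lemma 2** *Given a head $S$, a polynomial $F\in\mathbb R^{S+S}$ and $0<\gamma\le1$, there are explicit lines for the nodes on the path of $S$ with the following property. If $\|f_S\|\le1$ and $\|f_S^2-F\|\le\gamma$, these nodes contribute $O(\gamma^{1/5})$ to $\Phi(f)$.*

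**Proof:** Write the path as $S=S_J\supset\dots\supset S_1$, and put $S_0=S_1'$. We may assume that $S_{j-1}$ has allele $0$ at $i(S_j)$. Indeed, exchanging the alleles at a SNP conjugates one variable and multiplies both entries of each $w$ by a common factor of modulus one.

Let $\zeta_j=z_{i(S_j)}$, and let $\mathcal F_j$ be generated by all coordinates except $\zeta_{j+1},\dots,\zeta_J$. Put $a_j=f_{S_j}(z)$ and $F_j=\mathbb E[F\mid\mathcal F_j]$. Then
$$a_j=a_{j-1}+\zeta_jb_j,\qquad F_j=F_{j-1}+\zeta_jG_j+\zeta_j^2H_j,$$
where $b_j,G_j,H_j$ are $\mathcal F_{j-1}$-measurable, and $w_{S_j}=(a_{j-1},b_j)$. Define the errors
$$\alpha_j=F_{j-1}-a_{j-1}^2,\qquad\beta_j=G_j-2a_{j-1}b_j,\qquad\chi_j=H_j-b_j^2.$$
The sequence $F_j-a_j^2$ is a martingale. Orthogonality and Doob's inequality give
$$\sum_j\mathbb E(|\beta_j|^2+|\chi_j|^2)\le\gamma^2,\qquad\mathbb E\max_j|\alpha_j|^2\le4\gamma^2.\tag{4}$$

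*The lines.* Set $\kappa=\gamma^{4/5}$ and
$$U_j=1+\sum_{i\le j}(|G_i|^2+|H_i|^2),\qquad t_j=(\kappa U_j)^{1/4},\qquad\mu_j=\max(t_j^2,|F_{j-1}|,|H_j|).$$
The line at $S_j$ is spanned by $(1,0)$, by $(2F_{j-1},G_j)$, or by $(G_j,2H_j)$, according to whether the first, second or third term attains $\mu_j$. Ties go to the earlier term. The line depends neither on $f$ nor on $\zeta_j$.

*A pointwise bound.* Fix $j$ and drop the indices, writing $a=a_{j-1}$. Let $\delta$ be the distance from $(a,b)$ to the line. Put
$$N=|a|+|b|,\qquad\lambda=|b|^2/N,\qquad\theta=(|G|^2+|H|^2)/t^4,$$
with $\lambda=0$ if $N=0$. We claim that
$$\delta^2\lesssim\lambda t+\frac{\lambda|\alpha|}t+\frac{|\beta|^2+|\chi|^2}{t^2}+|\alpha|\theta.\tag{5}$$
Note that $N^2\lesssim\max(\mu,|\alpha|,|\chi|)$. There are three cases.

1. *The maximum is $\mu$.* For the first line, $\delta^2=\lambda N\lesssim\lambda t$. For the second, $\delta\le|a\beta-2b\alpha|/(2\mu)$, so
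$$\delta^2\lesssim|\beta|^2/\mu+\lambda N|\alpha|/\mu\lesssim|\beta|^2/t^2+\lambda|\alpha|/t.$$
For the third, $\delta\le|2a\chi-b\beta|/(2\mu)$, so $\delta^2\lesssim(|\beta|^2+|\chi|^2)/t^2$.
2. *The maximum is $|\chi|$.* Then $\delta^2\le N^2\lesssim|\chi|\le|\chi|^2/t^2$.
3. *The maximum is $|\alpha|$.* A unit vector $(e_1,e_2)$ on the chosen line always has $|e_2|^2\le\theta$. Hence
$$\delta^2=|ae_2-be_1|^2\lesssim|\alpha|\theta+\lambda\sqrt{|\alpha|}\le|\alpha|\theta+\lambda|\alpha|/t.$$

*Summing along the path.* Rotate so that $a\ge0$, and apply $|w|-\operatorname{Re}w\ge(\operatorname{Im}w)^2/(2|w|)$ to $w=a+\zeta b$. This gives
$$\mathbb E\big[|a_j|\mid\mathcal F_{j-1}\big]-|a_{j-1}|\ge\lambda_j/4.$$
Since $\lambda_j$ is $\mathcal F_{j-1}$-measurable, the usual energy estimate for $Y=\sum_j\lambda_j$ reads
$$\mathbb EY^2\le2\sum_j\mathbb E\Big[\lambda_j\sum_{i\ge j}\lambda_i\Big]\le8\,\mathbb E\big[Y|a_J|\big].$$
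Thus $\mathbb EY^2\le64$. Next,
$$\sqrt{U_J}\le1+2\max_j|a_j|\Big(\sum_j|b_j|^2\Big)^{1/2}+\sum_j|b_j|^2+\Big(\sum_j(|\beta_j|^2+|\chi_j|^2)\Big)^{1/2}.$$
As $\mathbb E\sum_j|b_j|^2\le1$, Doob's inequality and (4) give $\mathbb E\sqrt{U_J}=O(1)$. Finally,
$$\kappa^{1/4}\le t_j\le(\kappa U_J)^{1/4},\qquad\sum_j\theta_j\le\kappa^{-1}\ln U_J\le4\kappa^{-1}U_J^{1/4}.$$
Summing (5) and applying Cauchy-Schwarz, we get
$$\mathbb E\sum_j\delta_j^2\lesssim\kappa^{1/4}+\gamma\kappa^{-1/4}+\gamma^2\kappa^{-1/2}+\gamma\kappa^{-1}\lesssim\gamma^{1/5}.\qquad\square$$

**Proof:** [Theorem 3] Apply Lemma 2 to $F_S/N_S$ at every head. Each $f$ as in the theorem then satisfies $\Phi(f)\lesssim\gamma^{1/5}\sum_SN_S$.

Every matrix entry of $\Phi$ is the mean of an efficiently computable function of $z$ bounded by $k$. By Hoeffding's inequality, averaging over $\operatorname{poly}(k/\gamma)$ random points gives, with probability $0.99$, a positive semidefinite form $\tilde\Phi$ with $\|\tilde\Phi-\Phi\|\le\gamma/(2\ell)$.

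Let $W$ be spanned by the eigenvectors of $\tilde\Phi$ with eigenvalue at most $1/(2\ell)$. Lemma 1 bounds its dimension. Moreover,
$$\operatorname{dist}(f,W)^2\le2\ell\tilde\Phi(f)\le2\ell\Phi(f)+\gamma N_{\mathcal H}.\qquad\square$$

## 4 A Polynomial Time Algorithm

In this section $p(x)\le u:=B/k$ for all $x$. Set
$$K=k^{5/8},\qquad\gamma=c(\varepsilon/B)^{15}\ell^{-10},\qquad n=\lceil C(B/\varepsilon)^{60}k^{7/4}\rceil,$$
where $c$ is a small constant and $C$ is then taken large. We use two independent samples of size $n$.

Let $\hat P_S$ be the empirical genotype frequencies of the first sample, restricted to $S+S$ and not renormalized. Let $\hat h_x$ be the frequency of the genotype $2x$ in the second sample. For a matrix $Q$, put $\mathcal A(Q)(g)=A^g\bullet Q$, where $\bullet$ is the Frobenius inner product. Let $[t]$ be the point of $[0,u]$ nearest to $t$, and let $\Psi(w)=\int_0^w[t]^2dt$. The function $\Psi$ is convex.

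> **Procedure HaploRoot**
> 1. For each head $S$, minimize $\|\mathcal A(Q)-\hat P_S\|$ over $S\times S$ matrices $Q\succeq0$ with all $Q_{xx}\le u^2$. Set $F_S\leftarrow\mathcal A(Q)$ and $N_S\leftarrow|S|u^2$.
> 2. Compute the subspace $W$ of Theorem 3.
> 3. Find $\hat w$ minimizing $\sum_x(\Psi(w_x)-\hat h_xw_x)$ over $w\in W$ with $\|w\|\le u\sqrt k$.
> 4. Return the vector $([\hat w_x])_x$, scaled to sum to one.

Steps 1 and 3 are convex programs of polynomial size. Solving them to inverse polynomial accuracy affects only the constants below.

**Lemma 3** *With probability $0.99$, every head satisfies $\|F_S-p_S^2\|\le\gamma N_S$.*

**Proof:** Let $s=|S|$ and $\xi=\hat P_S-p_S^2$. Since $p_Sp_S^T$ is feasible, the minimizer $Q$ satisfies
$$\|F_S-p_S^2\|^2\le2\langle\xi,F_S-p_S^2\rangle=2A^\xi\bullet(Q-p_Sp_S^T).\tag{6}$$
For $x\in S$ put $v(x)=\sum_{y\in S}p_S^2(x+y)$, and let $\bar v=u^2s^{1.585}$. By Fact 1,
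$$\sum_xv(x)\le u^2\sum_gr_S(g)^2\le s\bar v.$$
So the diagonal matrix $D$ with $D_{xx}=1+v(x)/\bar v$ has trace at most $2s$.

For a random genotype $g$, let $X=D^{-1/2}A^gD^{-1/2}$, where $A^g=0$ if $g\notin S+S$. Each row of $A^g$ has at most one nonzero entry. Thus $X^2$ is diagonal, $\|X\|\le1$, and $\mathbb E(X^2)_{xx}\le v(x)/D_{xx}\le\bar v$. By Fact 3, with probability $1-1/(100k)$,
$$\|D^{-1/2}A^\xi D^{-1/2}\|\lesssim\sqrt{\bar v\ell/n}+\ell/n.$$
Every feasible matrix has $\operatorname{tr}(DQ)\le2N_S$. Hence (6) gives
$$\frac{\|F_S-p_S^2\|^2}{N_S^2}\lesssim\sqrt{\frac{\ell}{nu^2s^{0.415}}}+\frac\ell{nu^2s}.$$
Here $u\ge1/k$ and $s^{0.415}\ge k^{0.259}$. The left side is therefore at most $\gamma^2$ once $n$ exceeds a constant times $\gamma^{-4}\ell k^{1.741}$, which our $n$ does. A union bound over the at most $k$ heads finishes the proof. □

**Proof:** [Theorem 1] Let $\Pi$ be the projection onto $W$, and let $w_0=\Pi p$. By Lemma 3 and Theorem 3, with probability $0.98$,
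$$\dim W\lesssim k^{3/4},\qquad\|w_0-p\|^2\lesssim\ell^2\gamma^{1/5}ku^2=c^{1/5}(\varepsilon/B)^3ku^2.$$
Define $\Gamma(w)=\sum_x\int_{p(x)}^{w_x}([t]^2-p(x)^2)\,dt$. For $t,t'\in[0,u]$ we have $(t-t')^2\le|t^2-t'^2|\le2u|t-t'|$. Consequently
$$\frac13\sum_x\big|[w_x]-p(x)\big|^3\le\Gamma(w)\le u\|w-p\|^2.$$

Put $\eta_x=\hat h_x-p(x)^2$. Up to an additive constant, the objective in Step 3 is $\Gamma(w)-\langle\eta,w\rangle$. Since $w_0$ is feasible,
$$\Gamma(\hat w)\le u\|w_0-p\|^2+2u\sqrt k\,\|\Pi\eta\|.$$
The vector $\eta$ is independent of $W$, has mean zero, and has covariance at most $(u^2/n)I$. With probability $0.99$, then, $\|\Pi\eta\|\lesssim u\sqrt{k^{3/4}/n}$. It follows that
$$k^2\sum_x\big|[\hat w_x]-p(x)\big|^3\lesssim c^{1/5}\varepsilon^3+B^2\sqrt{k^{7/4}/n}.$$
For suitable $c$ and $C$, the left side is at most $(\varepsilon/2)^3$. Hölder's inequality bounds the $l_1$ error by $\varepsilon/2$, and rescaling at most doubles it. □

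## 5 Estimating Arbitrary Frequencies

Common haplotypes cause two difficulties. Their genotypes are noisy enough to hide those formed by two rare haplotypes. Also, when we expand around an estimate $a$, the term $2af$ in $(a+f)^2$ can cancel $f^2$. We confine both effects to a small subspace, and enumerate the possible components of $f^2$ in it.

Throughout this section,
$$n=\lceil k^{1.95}/\varepsilon^5\rceil,\qquad K=k^{0.92},\qquad\tau^2=C\,\frac{\ln n}{n}\lesssim\varepsilon^4\ell k^{-1.95},$$
where $C$ is a large constant. For nonnegative vectors let $d_H(P,Q)=\|\sqrt P-\sqrt Q\|$, with square roots taken entrywise.

**Lemma 4** *From $n$ genotypes one can find a distribution $q$ on $\mathcal H$ such that, with probability $0.98$, all heads $S$ and all genotypes $g$ satisfy*
$$d_H(p_S^2,q_S^2)\le\tau\sqrt{|S|},\qquad\Big|\sqrt{p^2(g)}-\sqrt{q^2(g)}\Big|\le\tau.\tag{7}$$

**Proof:** For a head $S$, merge all genotypes outside $S+S$ into one outcome. The resulting law depends only on $p_S$. Rounding the entries of $p_S$ down to multiples of $1/(kn)$ changes this law by $O(1/n)$ in $l_1$, and hence in $d_H^2$. There are at most $(kn+1)^{|S|}$ rounded laws. Fact 5 therefore estimates $p_S^2$ within $\tau\sqrt{|S|}/2$ in $d_H$, with failure probability $1/(100k)$.

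There are at most $k^2$ genotypes. By the scalar Bernstein inequality, with probability $0.99$ the square roots of their empirical frequencies all have error at most $\tau/2$.

Choose any $q$ that meets all these tolerances. One exists, since $p$ does. The triangle inequality gives (7). □

Fix $q$, and let $\mathcal T$ be the set of all distributions $p$ that satisfy (7).

**Lemma 5** *For $R\ge\varepsilon/\sqrt k$, the part of $\mathcal T$ in any Euclidean ball of radius $R$ can be covered by $\exp(O(k^{0.949}))$ balls of radius $R/2$.*

**Proof:** We may assume that $k$ is large, since $5^k$ balls always suffice. Set $\Lambda=k^{0.052}$ and $\gamma=c\ell^{-10}$ for a small constant $c$. Below, $S$ ranges over the heads and $s=|S|$.

*Frequent genotypes.* Let $E_S=\{g:q_S^2(g)>q(S)^2/(\Lambda s)\}$, so that $|E_S|\le\Lambda s$. Take $p\in\mathcal T$ and put $d_g=|\sqrt{p^2(g)}-\sqrt{q^2(g)}|$. For $g\in(S+S)\setminus E_S$,
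$$|p^2(g)-q^2(g)|\le d_g\big(2q(S)/\sqrt{\Lambda s}+\tau\big).$$
By (7), the norm of $p_S^2-q_S^2$ outside $E_S$ is at most
$$\nu_S:=2\tau q(S)/\sqrt\Lambda+\tau^2\sqrt s.$$
These bounds satisfy
$$\sum_S\nu_S\le2\tau\ell/\sqrt\Lambda+\tau^2\ell k/\sqrt K\lesssim\varepsilon^2\ell^2k^{-1.001}.$$
In particular, $\sum_S\nu_S\le\gamma R^2$ for large $k$.

For a *center* $a\in\mathbb R^{\mathcal H}$, let $\Pi_S$ be the orthogonal projection of $\mathbb R^{S+S}$ onto the span of
$$\{z^g:g\in E_S\}\cup\{z^ya_S:y\in S\}.$$
Its rank is at most $2\Lambda s$. If $f=p-a$, then $f_S^2=p_S^2-a_S(2p_S-a_S)$. Hence
$$\|(I-\Pi_S)(f_S^2-q_S^2)\|\le\nu_S.\tag{8}$$
It remains to enumerate the possible values of $\Pi_Sf_S^2$, which requires a suitable center.

*Choosing the center.* Define matrices $M_S$ and $M_a$ by
$$f^TM_Sf=\frac1s\sum_{y\in S}\|\Pi_S(z^yf_S)\|^2,\qquad M_a=\sum_SM_S.$$
Then $0\preceq M_a\preceq\ell I$. By Cauchy-Schwarz and Fact 1,
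$$\operatorname{tr}M_S=\frac1s\sum_gr_S(g)(\Pi_S)_{gg}\le\sqrt{2\Lambda}\,s^{0.7925},$$
so $\operatorname{tr}M_a\le\sqrt{2\Lambda}\,\ell kK^{-0.2075}$.

Call $a$ *good for $p$* if $f=p-a$ satisfies $\|f\|\le R$ and $f^TM_af\le2\ell R^2/\Lambda$. Let $V_a$ be spanned by the eigenvectors of $M_a$ with eigenvalue above $1/\Lambda$. Then $\dim V_a\le\Lambda\operatorname{tr}M_a$.

Start with $a$ at the center of the given ball. If $\|f\|\le R$ and $a$ is not good, the projection of $f$ onto $V_a$ has squared norm above $R^2/\Lambda$. Approximate this projection by a point $b$ of a fixed $R/(2\sqrt\Lambda)$-net of the radius-$R$ ball in $V_a$. Replacing $a$ by $a+b$ lowers $\|f\|^2$ by at least $R^2/(2\Lambda)$. So we reach a good center within $2\Lambda$ steps.

Each net can be taken to have at most $(1+4\sqrt\Lambda)^{\dim V_a}$ points. As $p$ varies, the logarithm of the number of centers reached is therefore
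$$O(\ell^2\Lambda^{5/2}kK^{-0.2075})=O(k^{0.94}).$$

*Enumerating the squares.* Fix one center $a$, and consider the $p\in\mathcal T$ for which it is good. Let $N_S$ be the least positive multiple of $R^2/k$ that is at least
$$\|f_S\|^2+\Lambda f^TM_Sf+2\nu_S/\gamma.$$
Then $\sum_SN_S\lesssim\ell R^2$. There are at most $\ell k/K$ heads, so the vector $(N_S)$ takes $\exp(O(\ell^2k/K))$ values. Fix one of them.

On $\mathbb R^S$ put $D=I+\Lambda M_S$. The vector $\Pi_Sf_S^2/N_S$ lies in
$$\mathcal K_S=\{\Pi_Sv^2:v\in\mathbb R^S,\ v^TDv\le1\}.$$
Let $(\phi_j)$ be an orthonormal basis of the range of $\Pi_S$, and let $(\xi_j)$ be independent standard Gaussians. The Gaussian width of $\mathcal K_S$ is at most $\mathbb E\|\sum_j\xi_jX_j\|$, where $X_j=D^{-1/2}A^{\phi_j}D^{-1/2}$.

Since $(A^{\phi_j}v)_y=\langle\phi_j,z^yv\rangle$, we have $\sum_j(A^{\phi_j})^2=sM_S$. As $D\succeq I$,
$$\sum_jX_j^2\preceq sD^{-1/2}M_SD^{-1/2}\preceq(s/\Lambda)I.$$
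By Fact 3 the width is $O(\sqrt{s\ell/\Lambda})$. By Fact 4, $\mathcal K_S$ has a $\gamma/2$-net of size $\exp(O(s\ell/(\Lambda\gamma^2)))$.

Choose one net point $\psi_S$ for every head. The logarithm of the number of such choices is $O(k\ell^2/(\Lambda\gamma^2))=O(k^{0.949})$. By (8), for each $p$ under consideration, some choice makes
$$F_S=N_S\psi_S+(I-\Pi_S)q_S^2$$
satisfy $\|f_S^2-F_S\|\le\gamma N_S/2+\nu_S\le\gamma N_S$ at every head.

*Taking the root.* For each choice, Theorem 3 gives a subspace $W$ of dimension $O(k^{0.947})$ with $\operatorname{dist}(f,W)^2\lesssim\ell^2\gamma^{1/5}R^2$. For small $c$, this distance is at most $R/4$. The radius-$R$ ball in $W$ has an $R/4$-net of size $9^{\dim W}$. Its translate by $a$ comes within $R/2$ of every $p$ belonging to this choice.

Multiplying the numbers of choices at all stages proves the lemma. □

**Proof:** [Theorem 2] Obtain $q$ from Lemma 4. Starting from the unit ball, apply Lemma 5 repeatedly, $O(\ell+\ln(1/\varepsilon))$ times. This gives a set $\mathcal N\subseteq\mathcal T$ with $\ln|\mathcal N|\lesssim k^{0.95}/\varepsilon$ that comes within $2\varepsilon/\sqrt k$ of every point of $\mathcal T$.

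Take $n$ fresh genotypes. Keep each homozygote with probability $1/2$, and replace everything else by one dummy outcome. The resulting law $P_p$ gives mass $p(x)^2/2$ to $2x$. The function $\sqrt{1-t^2/2}$ is $2^{-1/2}$-Lipschitz on $[0,1]$, so
$$\tfrac12\|p-p'\|^2\le d_H(P_p,P_{p'})^2\le\|p-p'\|^2.$$
If $p\in\mathcal T$, then with probability $0.99$ Fact 5 selects $\hat p\in\mathcal N$ with
$$\|\hat p-p\|^2\lesssim\frac{\varepsilon^2}k+\frac{k^{0.95}}{\varepsilon n}\lesssim\frac{\varepsilon^2}k.$$
Thus $\|\hat p-p\|_1=O(\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. □

## 6 Lower Bounds

A standard information argument shows that losing the phase does cost a power of $k$. It also shows that the heterozygotes are essential to both upper bounds.

**Theorem 4** *Let $\mathcal H=\{0,1\}^m$, $k=2^m$ and $\varepsilon=1/20$. Even under the promise $\max_xp(x)\le3/(2k)$, every estimator needs $\Omega(k^{\log_2(8/3)})$ genotypes, where $\log_2(8/3)>1.415$. An estimator that uses only the homozygote counts needs $\Omega(k^2)$.*

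**Proof:** Choose independent uniform signs $\sigma(x)$ for $x\in\{0,1\}^{m-1}$, and set
$$p_\sigma(x,b)=\big(1+(-1)^b\sigma(x)/2\big)/k.$$
Let $p_0$ be the uniform distribution. Let $U$ be the all-ones vector on $\{0,1\}^{m-1}$, and put $r=U^2$. Then
$$k^2(p_\sigma^2-p_0^2)=(1-z_m^2)U\sigma+(1-z_m)^2\sigma^2/4.$$
For every $g\in\{0,1,2\}^{m-1}$ and $j\in\{0,1,2\}$,
$$\mathbb E\big[(U\sigma)(g)^2\big]=r(g),\qquad\mathbb E\big[\sigma^2(g)^2\big]\le2r(g),\qquad k^2p_0^2(g,j)\ge r(g).$$
So each of the $3^m$ genotypes contributes $O(k^{-2})$ to the expected $\chi^2$ divergence of $p_\sigma^2$ from $p_0^2$. This divergence bounds the relative entropy. The mutual information between $\sigma$ and $n$ genotypes is therefore $O(n3^m/k^2)$.

Guess $\sigma(x)$ as the sign of $\hat p(x,0)-\hat p(x,1)$. Each wrong guess costs at least $1/k$ in $l_1$, so a successful estimate recovers nine tenths of the $k/2$ signs. By Fano's inequality the mutual information must be $\Omega(k)$. Hence $n=\Omega((8/3)^m)$.

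If only homozygotes are used, there are $k$ genotypes in the sum in place of $3^m$. The merged outcome adds $O(k^{-2})$. The same argument then gives $n=\Omega(k^2)$. □

At constant accuracy, the optimal exponent thus lies between $1.415$ and $1.95$. It is at most $1.75$ when all frequencies are $O(1/k)$. Its value remains open, as does the existence of an efficient subquadratic estimator for arbitrary frequencies.

## A Useful facts

**Fact 1 (Additive energy [7, Theorem 7])** *Every $S\subseteq\{0,1\}^m$ satisfies $\sum_gr_S(g)^2\le|S|^{\log_26}\le|S|^{2.585}$.*

**Fact 2 (Monotonicity of relative entropy [4])** *Let $T,T'\succeq0$ have equal trace, and let $\sum_jV_j^*V_j=I$. Then*
$$\sum_jD(V_jTV_j^*\,\|\,V_jT'V_j^*)\le D(T\|T').$$

**Fact 3 (Matrix concentration [11])** *Let $X$ be a random symmetric $s\times s$ matrix with $\|X\|\le1$ and $\mathbb EX^2\preceq vI$. With probability $1-\delta$, the mean of $n$ independent copies differs from $\mathbb EX$ in norm by*
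$$O\Big(\sqrt{v\ln(2s/\delta)/n}+\ln(2s/\delta)/n\Big).$$
*If $X_j$ are fixed symmetric $s\times s$ matrices with $\sum_jX_j^2\preceq vI$, and $\xi_j$ are independent standard Gaussians, then $\mathbb E\|\sum_j\xi_jX_j\|\le\sqrt{2v\ln(2s)}$.*

**Fact 4 (Sudakov's inequality, see [8])** *Let $\mathcal K\subseteq\mathbb R^d$ be bounded, with Gaussian width $w=\mathbb E\sup_{y\in\mathcal K}\langle\xi,y\rangle$, where $\xi$ is a standard Gaussian vector. Then $\mathcal K$ has a $t$-net of size $\exp(O(w^2/t^2))$.*

**Fact 5 (Hellinger selection [2, 12])** *Let $\mathcal N$ be a finite family of distributions on a finite set, and let $0<\delta\le1/2$. From $n$ samples of any distribution $P$, one can select $\hat P\in\mathcal N$ such that, with probability $1-\delta$,*
$$d_H(\hat P,P)^2\lesssim\min_{Q\in\mathcal N}d_H(Q,P)^2+\frac{\ln(|\mathcal N|/\delta)}n.$$
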